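# The Exact Cost of Enforcing Opacity for a Given Secret

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the opacity game of Shi, Kulkarni, Rahmani and Fu, a player must complete a secret task against an opponent while an observer remains unsure that it has been completed. For an arena with state set $S$ and a task automaton with state set $Q$, their algorithm takes time $2^{|S||Q|}$ up to polynomial factors. We find the optimal base of this exponential for every fixed nontrivial secret that is stutter-invariant or has a neutral letter. The worst-case deterministic solution time, the memory of a deterministic strategy, and the number of moves needed to win are all $\kappa^{|S|}$ up to polynomial factors. The integer $\kappa$ counts intersections of residuals of the secret, and the lower bounds use no complexity assumption. For general secrets, no such formula exists: it is undecidable whether the optimal base is at least 16.

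## I. Introduction

A behavior is opaque when an observer cannot distinguish it from a behavior that lacks the secret property. Algorithms for enforcing opacity usually track the observer's belief, at exponential cost. Shi *et al.* [1] do so for a two-player game in which the secret is the controller's own task, given by a deterministic finite automaton (DFA). Their algorithm runs in time $\mathcal O(|A||S|^2|Q|^2 2^{|S||Q|})$, where $A$ is the action set.

This paper asks what a *given* task costs as the arena grows. We obtain two answers.

- For every nontrivial secret $\varphi$ that is stutter-invariant or has a neutral letter, time, memory and duration have the same optimal base, a computable integer $\kappa(\varphi)$ (Theorem 1). Secrets written in linear temporal logic over finite traces (LTL$_f$) without the next operator are stutter-invariant. For the robot task of [1], the base falls from 8 to exactly 3.
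- For secrets definable in full LTL$_f$, it is undecidable whether the optimal base is at least 16 (Theorem 2).

The lower bounds concern deterministic algorithms and strategies, and use arenas with polynomially many actions.

The closest lower bound is that of Maubert *et al.* [2], who prove EXPTIME-completeness for related opacity games. We borrow their idea of storing a machine configuration in the observer's belief. Their arenas are at least quadratic in the tape length, so they do not determine a base. For opacity verification, Balun *et al.* [3] exclude time $2^{n/(2+\varepsilon)}$ under the strong exponential time hypothesis, against an upper bound of $2^n$. Adachi *et al.* [4] and Berkholz [5] derive unconditional bounds for pebble games from the time hierarchy, losing a constant factor in the exponent. To avoid that loss we adapt the simulation of random access by cyclic circuits due to Heath, Kolesnikov and Ostrovsky [6] and Heath [7].

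Our upper bound is elementary. It resembles the state-by-state count of Wintenberg *et al.* [8], and intersections of residuals go back to Conway [9]. The contributions are the matching lower bound for each secret in the stated classes, and the undecidability theorem outside them.

## II. Preliminaries and Problem Formulation

### A. Preliminaries

*Notations.* Let $[k]=\{0,\dots,k-1\}$. For a language $X\subseteq\Sigma^*$ and a word $x$, the *residual* is $x^{-1}X=\{w\mid xw\in X\}$. The empty word is $\epsilon$, and an empty intersection of languages is $\Sigma^*$.

**Definition 1 (Arena [1]).** An arena has a finite set $S$ of states, each owned by player P1 or player P2, and an initial state $s_0$. The owner of the current state picks one of that player's actions from $A$, which determines the next state. Each state $s$ has a label $L(s)\in\Sigma=2^{\mathcal{AP}}$, and each transition emits an observation. We write $n=|S|$.

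Both players see everything. A play $\rho=s_0a_0s_1\dots s_t$ has label $L(\rho)=L(s_0)\cdots L(s_t)$, and $[\rho]$ is the set of plays from $s_0$ with the same observation sequence.

We describe arenas as multigraphs with observations on the edges and no dead ends. Actions enumerate the outgoing edges, with repetition if necessary.

A *secret* is a language $\varphi$ accepted by a DFA $(Q,\Sigma,\delta,\iota,F)$ whose accepting states are absorbing. It is

- *nontrivial* if $\tau^{-1}\varphi\notin\{\emptyset,\Sigma^*\}$ for some letter $\tau$;
- *stutter-invariant* if $x\sigma y\in\varphi\iff x\sigma\sigma y\in\varphi$ for all words $x,y$ and letters $\sigma$.

A letter $\nu$ is *neutral* if $x\nu y\in\varphi\iff xy\in\varphi$ for all $x,y$.

**Definition 2 (Opacity-enforcing winning).** An *alibi* for $\rho$ is a play $\rho'\in[\rho]$ with $L(\rho')\notin\varphi$. A strategy of P1 is *opacity-enforcing winning* (OEW) if every infinite play consistent with it has a prefix that satisfies $\varphi$ and has an alibi.

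This is the objective of [1, Theorem 1]. If a play has an alibi, so do its prefixes. Hence the outcome is decided when $\varphi$ first holds. For a trivial secret P1 never wins, since all plays share their first label.

### B. Problem formulation

Fix a secret $\varphi$. All constants may depend on it. We consider three costs.

- *Time* is the running time needed to decide whether P1 has an OEW strategy. The model is a deterministic random access machine (RAM) with the usual unit-cost instructions and words of $\mathcal O(n+\log|A|)$ bits.
- *Memory* is the least number of states of an automaton implementing a deterministic OEW strategy. The automaton reads the play, and P1's action depends on its state and the arena state.
- *Duration* is the least $\Delta$ such that some deterministic OEW strategy always satisfies $\varphi$ within $\Delta$ moves.

The last two are defined when an OEW strategy exists. They satisfy
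$$\text{duration}\le n|Q|\cdot\text{memory}.\tag{1}$$
Indeed, if the memory, arena and DFA states repeated together before $\varphi$ held, P2 could repeat that cycle forever.

**Definition 3 (Base).** The *base* of a cost is the infimum of the numbers $\beta\ge1$ for which it is $\mathcal O(\beta^n(n|A|)^C)$ for some constant $C$. The cost is *$\beta^n$ up to polynomial factors* if, for some $C$, this upper bound holds and the cost is not $\mathcal O(\beta^n/n^C)$ on arenas with $|A|\le n^C$.

**Problem 1.** Given $\varphi$, determine the bases of time, memory and duration.

## III. Main Results

We first reduce the belief space. We then show that if an arena can preserve enough different beliefs, the players can be made to compute with them. Both theorems follow from these two facts.

### A. Reduced beliefs

**Definition 4 (Reduced belief).** The reduced belief after $\rho$ is the map
$$B_\rho(s)=\bigcap\{L(\rho')^{-1}\varphi\mid \rho'\in[\rho]\text{ ends in }s\}.$$
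For letters $\tau,\sigma$, let $\Lambda_{\tau\sigma}$ be the set of all intersections, including the empty one, of residuals $x^{-1}\varphi$ where $x$ begins with $\tau$ and ends with $\sigma$. Put
$$\kappa(\varphi)=\max_{\tau,\sigma}|\Lambda_{\tau\sigma}|.$$

A smaller language $B_\rho(s)$ is better for P1, because more continuations from $s$ avoid the secret.

**Lemma 1.** *If an arena has $N$ reachable reduced beliefs, all three costs are $\mathcal O(N(n|A|)^C)$ for a constant $C$. Moreover, $N\le\kappa(\varphi)^n$.*

*Proof.* Residuals commute with intersections, so observation $o$ changes $B$ into
$$B'(s')=\bigcap_{s\xrightarrow{o}s'}L(s')^{-1}B(s).\tag{2}$$
A play has an alibi exactly when $\epsilon\notin B(s)$ for some $s$. We therefore have a reachability game on at most $n|Q|N$ positions $(s,q,B)$. Each $B(s)$ lies in a fixed finite family, so the positions can be generated by search and stored in a trie.

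Reachability games are solved in linear time and have positional winning strategies. Thus P1 needs to remember only $(q,B)$, and (1) bounds the duration. Finally, $B(s)\in\Lambda_{L(s_0)L(s)}$ for every $s$. ∎

### B. Computing with the observer's belief

Let $H$ be a finite directed graph with node labels $\lambda(v)\in\Sigma$. A *content* $Y$ assigns a language to each node, and contents are compared by pointwise inclusion. Following (2), one step along $H$ gives
$$h(Y)(v')=\bigcap_{v\to v'}\lambda(v')^{-1}Y(v).$$

**Definition 5 (Store).** A store for $\varphi$ is such a graph $H$ with $k\ge2$ distinct contents, called *values*. For some letters $\tau,\sigma$ and integers $p\ge3$, $\ell\ge1$, it must satisfy:

- **(S1)** $h^p(Y)=Y$ for every value $Y$.
- **(S2)** For every value $Y$ and node $v$, the language $Y(v)$ is an intersection of residuals $x^{-1}\varphi$ with $x\in\tau\Sigma^\ell\lambda(v)$.
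- **(S3)** Some $u\in\tau\Sigma^\ell\sigma$ has a residual $R=u^{-1}\varphi\notin\{\emptyset,\Sigma^*\}$ with $\sigma^{-1}R=R$.

These conditions say that values persist, that they can be loaded, and that the true play can wait without completing the task.

**Definition 6 (Register game).** A register game $\mathcal M$ has registers $z_1,\dots,z_r\in[k]$, initially zero. It has finitely many control states, including distinct initial and goal states, and instructions $(c,b,i,y,y',c')$.

In each round P2 picks a bit $b$. P1 then picks an instruction with that bit, the current control state $c$, and $y=z_i$. It sets $z_i$ to $y'$ and the control state to $c'$. P1 wins if the goal is reached, and loses otherwise. In the *lossy* version, $y=z_i$ is relaxed to $y\le z_i$.

The size $|\mathcal M|$ counts registers, control states and instructions.

Lossiness arises because P2 can expose a missing alibi but cannot expose a surplus one. Storing each register together with its complement would double the number of states and lose the exact base. We use a checksum instead, as in Berger's codes [10].

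**Lemma 2.** *From $\mathcal M$ one can construct in polynomial time a game $\mathcal M'$ with the same registers and the following properties. If P1 wins $\mathcal M$, he wins $\mathcal M'$. If he wins lossy $\mathcal M'$ within $\Delta$ rounds, he wins $\mathcal M$ within $\Delta$ rounds.*

*Proof.* Add to the control a number $\chi\in\{0,\dots,(k-1)r\}$, initially zero. After the old goal, add $r$ rounds that read the registers in turn and set them to zero. Every instruction changes $\chi$ by $y'-y$, and is omitted if the result is out of range. The new goal is the end of these $r$ rounds with $\chi=0$.

The quantity $\chi-\sum_i z_i$ starts at zero and changes by $z_i-y\ge0$ in each round. Exact play keeps it zero, which gives the first claim. It is also zero at the new goal, so every winning lossy play has $y=z_i$ throughout. This gives the second claim. ∎

**Lemma 3.** *Fix a store with $m$ nodes and $k$ values. From a register game $\mathcal M$ with $r$ registers over $[k]$, one can construct in polynomial time an arena with $mr+\mathcal O(\log|\mathcal M|)$ states and $|\mathcal M|^{\mathcal O(1)}$ actions. P1 has an OEW strategy in it if and only if he wins $\mathcal M$. If its duration is $\Delta$, he wins $\mathcal M$ within $\Delta$ rounds.*

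*Proof.* We simulate the game $\mathcal M'$ of Lemma 2. We may assume that both bits occur in instructions, by adding instructions from an unreachable control state. Number the values so that
$$Y_x\subseteq Y_y\implies y\le x.\tag{3}$$
Let $f$ be a shortest word in $R$. It is nonempty, since $R=R\Sigma^*\ne\Sigma^*$.

*Tests.* For every pair of values $Y\not\subseteq Y'$, choose a node $v$ and a word $w\in Y(v)\setminus Y'(v)$ with $|w|\ge|f|$. Call $(v,w)$ a *test for $Y'$*.

To see that long witnesses exist, start with any witness $(v,w)$. By (S1), some walk of length $p$ from a node $v_0$ to $v$, reading $x$ after $v_0$, has $xw\notin Y'(v_0)$. Also by (S1), $xw\in Y(v_0)$. This lengthens the witness and can be repeated.

For all values $Y,Y'$ we now have
$$Y\subseteq Y'\iff w\notin Y(v)\text{ for every test }(v,w)\text{ for }Y'.\tag{4}$$

*Cells.* A cell is a copy of the labeled nodes of $H$. It *holds* the restriction of the reduced belief to those states. Encode control states in binary, with $c_j$ the $j$th bit of $c$. There are four kinds of cells.

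- Register cells $Z_1,\dots,Z_r$ initially hold $Y_0$.
- Constant cells $K_y$, for $y\in[k]$, hold $Y_y$.
- Control cells represent $c$ by $Y_1$ in $P_{j,c_j}$ and $Y_0$ in $P_{j,1-c_j}$. They initially represent the initial control state.
- Evidence cells $D_j$ have *nominal value* $Y_1$, and evidence cells $D'_y$ have nominal value $Y_y$. They initially hold these values.

Cell $X'$ *copies* cell $X$ under observation $o$ if every edge $v\to v'$ of $H$ gives an edge $(X,v)\xrightarrow{o}(X',v')$. Under the observations $0$, $1$ and $\circ$, every cell copies itself. Each instruction $(c,b,i,y,y',c')$ is also an observation, under which:

- $Z_i$ copies $K_{y'}$;
- $P_{j,c'_j}$ copies $K_1$, and $P_{j,1-c'_j}$ copies $K_0$;
- $D_j$ copies $P_{j,c_j}$;
- $D'_y$ copies $Z_i$, and $D'_x$ copies $K_x$ for $x\ne y$;
- every other cell copies itself.

*Loading paths.* Label $s_0$ by $\tau$. Fix the representations in (S2), omitting words in $\varphi$, whose residual is $\Sigma^*$. For each word $x$ used, attach to $s_0$ a path spelling the $\ell$ middle letters of $x$. Join its end to $(X,v)$ whenever the initial value of $X$ uses $x$ at $v$. These edges emit $\bullet$.

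*Main branch.* A separate path from $s_0$ spells $u$, emits $\bullet$, and ends in a state $g$. For each bit $b$, an edge emitting $b$ leads from $g$ to a state $g_b$.

For each instruction with bit $b$, an edge emitting that instruction leaves $g_b$. It is followed by $p-2$ edges emitting $\circ$. These lead to a state $g_*$ if the instruction enters the goal, and back to $g$ otherwise. All instructions share these two return paths. The states $g,g_0,g_1,g_*$ and the return paths have label $\sigma$.

*Challenges.* For each evidence cell $X$ and each test $(v,w)$ for its nominal value, introduce an observation $(X,v,w)$. Under it, both $g$ and $g_*$ enter a *finishing path* spelling $\sigma^{|w|-|f|}f$, while $(X,v)$ enters a *test path* spelling $w$. Both paths depend only on $w$, and their other edges emit $\bullet$.

P1 owns $s_0,g_0,g_1$, and P2 owns the other states. Add a self-loop at the first state after $s_0$ on each loading path, and at every dead end. Each of these loops emits an observation used nowhere else.

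Besides the register cells, there are $\mathcal O(\log|\mathcal M|)$ cells and $\mathcal O(1)$ further states. All out-degrees are polynomial in $|\mathcal M|$.

*Correctness.* If P1 enters a loading path, $\varphi$ does not yet hold, and P2 can repeat its self-loop. The observations then determine the state sequence, so P1 loses. He must take the main branch.

At the first visit to $g$, every cell holds its initial value. A round takes $p$ steps, and in each step every cell copies exactly one cell. By (2) and (S1), the round transfers values exactly as listed above. Meanwhile the true play keeps the residual $R$, so it does not satisfy $\varphi$.

After a challenge $(X,v,w)$, the true play first satisfies $\varphi$ exactly $|w|$ steps later. The only observation-equivalent plays with a different state sequence pass through $(X,v)$ and then spell $w$. If $X$ held $Y$, there is therefore an alibi exactly when $w\notin Y(v)$. By (4), P1 survives all challenges exactly when every evidence cell holds a value contained in its nominal value.

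This condition holds initially. After an instruction $(c,b,i,y,y',c')$, it holds exactly when $c$ was the current control state and $Y_{z_i}\subseteq Y_y$, where $z_i$ is the old register value. Here we use $Y_0\not\subseteq Y_1$, which follows from (3). So every exact move is safe, and by (3) every safe move is legal in the lossy game.

If P1 wins $\mathcal M$, he follows an exact winning strategy of $\mathcal M'$. P2 must challenge by the time the play reaches $g_*$, which is not a dead end because $Y_1$ has a test. P1 survives the challenge and wins.

Conversely, an OEW strategy makes only safe moves. If P2 never challenges at $g$, it can satisfy $\varphi$ only by reaching $g_*$. It therefore wins lossy $\mathcal M'$ in no more rounds than it takes moves. Lemma 2 completes the proof. ∎

### C. The exact base

The time bound requires register games that simulate a RAM without loss in the exponent. Single-use memory and online routing are taken from [6], [7], and the evaluation game is the standard one from [11]. We give the details because addresses must be updated in place.

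**Lemma 4.** *Fix $k\ge2$ and a RAM program that, on inputs of length $\mu$, uses words of $\mu^{\mathcal O(1)}$ bits and halts within $k^\mu\mu^{\mathcal O(1)}$ steps. From an input one can construct in polynomial time a register game with $\mu+\mathcal O(\log\mu)$ registers over $[k]$ that P1 wins exactly when the program accepts.*

*Proof.* **Step 1: read each record once.** Keep the RAM's memory in a binary trie whose depth is the word length. At time $t$, a simulator has a state $X_t$ of polynomially many bits. It contains the input, the clock, the RAM's registers and program counter, the root pointer, a buffer for one trie path, and one emitted trie node. A pointer to a node is the time of its emission. A null pointer denotes an all-zero subtree.

For each memory access, the simulator fetches the nodes on the relevant path. It then emits a new copy of the whole path, from the leaf upward. The fetched nodes become unreachable from the root, so none is fetched twice. The simulator begins by storing the input and idles once the RAM halts.

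For some $r=\mu+\mathcal O(\log\mu)$ with $r\ge\mu$, we obtain a polynomial-size circuit $\Psi$ such that
$$X_{t+1}=\Psi(X_t,X_{a_t}).$$
The *request* $a_t\in\{0,\dots,t\}\cup\{\bot\}$ is a field of $X_t$, and $X_\bot=0$. Requests other than $\bot$ are distinct. A fixed bit of $X_{k^r-1}$ is the answer.

**Step 2: route the requests.** Identify numbers below $k^r$ with words of $r$ digits. For $\alpha\in[k]^i$, let $I_\alpha$ list in increasing order the times whose request begins with $\alpha$. The list $I_\epsilon$ contains all times. Distinctness gives $|I_\alpha|\le k^{r-i}$.

If $t$ is member number $j$ of $I_\alpha$, counting from zero, its *place at level $i$* is the $r$-digit word $\alpha j$. Thus a request has place $t$ at level 0 and place $a_t$ at level $r$. We use variables with the following intended values.

- $X[t]$ is $X_t$.
- $U_i[z]$ is the request whose place at level $i$ is $z$.
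- $N_i[\alpha j]$, for $i<r$ and $j\le|I_\alpha|$, is a vector. Its entry $d$ counts the members of $I_{\alpha d}$ among the first $j$ members of $I_\alpha$.
- Suppose $t\in I_{\alpha d}$ has places $z,z'$ at levels $i,i+1$. For $0\le e\le r$, let $z^{(e)}$ have the $e$ lowest digits of $z'$ and the other digits of $z$. Then $t$ *occupies* $W_{i,d,e}[z^{(e)}]$, whose value is $(a_t,z')$.

No two times $t_1<t_2$ occupy the same $W$-variable. Otherwise they have the same $\alpha$ and $d$. Since $I_{\alpha d}$ is a sublist of $I_\alpha$, their places satisfy
$$0<z'_2-z'_1\le z_2-z_1.$$
Agreement of the high digits gives $z_2-z_1<k^e$. Agreement of the low digits makes $z'_2-z'_1$ a multiple of $k^e$, a contradiction.

Each $U$- or $W$-variable $V$ has a reply variable $\bar V$, whose intended value is $X_{a_t}$ for the request $a_t\neq\bot$ passing through it. In addition, $\bar U_r[z]$ has intended value $X_z$ for every $z$.

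The following rules compute the values. A rule *fires* when its arguments have values and its condition holds.

1. Set $X[0]=X_0$, and extract $U_0[t]$ from $X[t]$.
2. Set $N_i[\alpha0]=0$, and compute $N_i[\alpha(j+1)]$ from $N_i[\alpha j]$ and $U_i[\alpha j]$.
3. If the request $U_i[z]$ has $d$ as its $(i+1)$st digit from the left, compute $W_{i,d,0}[z]$ from it and $N_i[z]$. The destination is the first $i+1$ request digits followed by entry $d$ of $N_i[z]$.
4. Copy $W_{i,d,e}[z]$ to $W_{i,d,e+1}$ at the address obtained by replacing the digit of weight $k^e$ with that of the destination. Extract $U_{i+1}[z]$ from $W_{i,d,r}[z]$.
5. Set $\bar U_r[z]=X[z]$. For each rule in 3 or 4 that forwards a request from $V$ to $V'$, copy $\bar V'$ to $\bar V$, provided the forwarding rule fires.
6. Compute $X[t+1]$ from $X[t]$ and $\bar U_0[t]$, or from $X[t]$ alone if its request is $\bot$.

By induction on the firing order, variables receive only their intended values. Suppose $X[0],\dots,X[t]$ have values. Each count depends only on earlier members of its list, so by induction on the level all their requests are forwarded to level $r$. If $a_t\ne\bot$, its reply is available because $a_t\le t$, and travels back. Hence $X[t+1]$ receives its value.

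These rules are the instances of polynomially many *schemes*. In a scheme, all addresses are words over $[k]\cup\{*\}$ with stars in the same positions, and an instance fills the stars identically. An increment needs one scheme for each carry length and incremented digit. A digit replacement needs one for each pair of old and new digits. Each scheme has a polynomial-size circuit computing its condition and result.

**Step 3: play the evaluation.** Give every value an extra leading bit 1. P1 defends claims of the form "$V[z]$ receives a value whose $j$th bit is $b$." The registers hold $z$, and the control holds $(V,j,b)$.

P1 selects a scheme for $V$, and instructions check the non-star digits of its target address. He must then defend the conjunction of three statements: every argument has leading bit 1, the condition holds, and bit $j$ of the result is $b$.

Write this conjunction as a monotone circuit over literals of the argument bits. P1 chooses at OR gates and P2 at AND gates. At a constant, P1 wins if it is true. At a literal, the non-star registers are overwritten to give that argument's address, and the literal becomes the new claim.

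P1 wins every true claim, by induction on the firing order. Every claim he wins is true, by induction on the number of rounds he needs and the uniqueness of values. The game starts by setting all registers to $k-1$ and claiming that the answer bit is 1. It has polynomial size. ∎

**Lemma 5.** *Suppose $\varphi$ has a store with $m$ nodes and $k$ values, and let $\beta=k^{1/m}$. For some $C$, none of the three costs is $\mathcal O(\beta^n/n^C)$ on arenas with $|A|\le n^C$.*

*Proof.* For duration, use control states $c_1,\dots,c_{r+1}$, with initial state $c_1$ and goal $c_{r+1}$. P2's bits are ignored. At $c_i$, if $z_i<k-1$, increment $z_i$ and return to $c_1$. Otherwise reset $z_i$ and go to $c_{i+1}$.

P1 wins this game, but needs at least $k^r$ rounds. Lemma 3 gives arenas with $n=mr+\mathcal O(\log r)$, polynomially many actions, and duration at least $k^r\ge\beta^n/n^{\mathcal O(1)}$. The memory bound follows from (1).

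For time, define a program $\mathcal D$ as follows. It reads an input $x$ of length $\mu$ as a padded program description. It simulates that program on $x$ for $k^\mu$ steps with word length $\mu^2$, and accepts exactly when the simulation halts and rejects.

Lemmas 4 and 3 convert $x$ in polynomial time into an arena in which P1 has an OEW strategy exactly when $\mathcal D$ accepts. This arena has $\mu\le n\le m\mu+\mathcal O(\log\mu)$. For some constant $C_0$, it satisfies $|A|\le\mu^{C_0}$ and $\beta^n\le k^\mu\mu^{C_0}$.

Take $C>C_0$, and suppose an algorithm ran in time $\mathcal O(\beta^n/n^C)$. Composed with the reduction, it would agree with $\mathcal D$ on all long inputs within $o(k^\mu)$ steps. Its $\mathcal O(\mu)$-bit words can be simulated in $\mu^2$-bit words with constant overhead. But $\mathcal D$ disagrees with this composed program on a long padded description of it. ∎

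**Theorem 1.** *Let $\varphi$ be a nontrivial secret that is stutter-invariant or has a neutral letter. Then time, memory and duration are all $\kappa(\varphi)^n$ up to polynomial factors.*

*Proof.* Lemma 1 gives the upper bounds. For the lower bounds, we choose $\tau,\sigma$ such that $|\Lambda_{\tau\sigma}|=\kappa(\varphi)$ and one of the residuals generating $\Lambda_{\tau\sigma}$ is neither $\emptyset$ nor $\Sigma^*$.

If there is a neutral letter $\nu$, take $\tau=\sigma=\nu$, so that all residuals occur. Otherwise, any maximizing pair works when $\kappa(\varphi)\ge3$. In the remaining case $\kappa(\varphi)=2$, and we take $\tau=\sigma$ to be a letter witnessing nontriviality.

In each case, appending $\sigma$ to a word ending in $\sigma$ preserves its residual. The finitely many generating residuals therefore have representatives of one common length, at least 3. Also, $\sigma^{-1}$ fixes every member of $\Lambda_{\tau\sigma}$.

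A single node labeled $\sigma$, with a self-loop and the members of $\Lambda_{\tau\sigma}$ as values, is thus a store. Apply Lemma 5 with $m=1$ and $k=\kappa(\varphi)$. ∎

**Corollary 1.** *For each $q\ge2$, the largest base among secrets with a $q$-state DFA is exactly $2^{q-1}$, for all three costs.*

*Proof.* Accepting states have residual $\Sigma^*$, and $\kappa(\emptyset)=2$. Hence $\kappa(\varphi)\le2^{q-1}$.

For equality, take nonaccepting states $\mathbb Z_{q-1}$ and an accepting sink. Letter $a$ adds one. Letter $b$ sends $0$ to the sink and fixes the other states. Include a neutral letter.

Given a state $i$, concatenate blocks indexed by $j=0,\dots,q-2$, using $a$ when $i+j\equiv0$ and $ba$ otherwise. This word is rejected from $i$ and accepted from every other state. All $2^{q-1}$ intersections of nonaccepting residuals are therefore distinct, and Theorem 1 applies. ∎

So the exponent $|S||Q|$ of [1] can be lowered to $|S|(|Q|-1)$, and in the worst case no further.

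### D. General secrets

A general secret can force alibis to keep moving. We use this to build secrets for which an arena preserves four bits per state only if it locally resembles a tiled grid.

A *tile set* is a finite set $\Theta$ with two relations, specifying which tiles may stand to the right of a given tile and which may stand above it. We use two published results.

**Fact 1 (Gurevich and Koryakov [12]).** No decidable set contains all tile sets that have a doubly periodic tiling of $\mathbb Z^2$ and none that have no tiling of $\mathbb Z^2$.

**Fact 2 (Kahn and Park [13]).** For every $\varepsilon>0$ there is $\eta\in(0,1)$ such that every triangle-free graph on $N$ vertices whose induced matchings all have fewer than $(1-\varepsilon)N/2$ edges has at most $2^{(1-\eta)N/2}$ maximal independent sets.

Let $\Gamma=\Theta\times\{0,1\}$. A pair $((\theta,x),(\theta',x'))$ is an *east step* if $x'\ne x$ and $\theta'$ may stand to the right of $\theta$. It is a *north step* if $x'=x$ and $\theta'$ may stand above $\theta$.

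Let $J=\{\mathsf e,\mathsf n,-1,0,1\}$ be a set of *modes*. An east step preserves $\mathsf e$ and raises a numerical mode by one. A north step preserves $\mathsf n$ and lowers a numerical mode by one. All other updates, including those leaving $J$, are undefined.

**Definition 7 (Tiling secret).** The DFA of $\varphi_\Theta$ has letters $\Gamma\cup J\cup\{\#\}$, regarded as distinct elements of $2^{\mathcal{AP}}$. Its nonaccepting states are $\iota$, $\mathit{end}$, and $q_j$ and $(j,\gamma)$ for $j\in J$, $\gamma\in\Gamma$. It has the transitions
$$\iota\xrightarrow{\#}\iota,\qquad \iota\xrightarrow{j}q_j\xrightarrow{\gamma}(j,\gamma)\xrightarrow{j}\mathit{end}.$$
It also has $(j,\gamma)\xrightarrow{\gamma'}(j',\gamma')$ whenever $(\gamma,\gamma')$ is a step updating $j$ to $j'$. All other transitions enter the accepting sink.

This secret is definable in LTL$_f$. Apart from loops at $\iota$ and the sink, all cycles lie among the states $(j,\gamma)$. If a power of a word $w$ fixes such a state, each pass through $w$ makes the same steps. It therefore changes a numerical mode by the same amount, which must be zero. Thus $w$ fixes the state. The DFA is counter-free, and counter-free automata recognize LTL$_f$-definable languages [14], [15].

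**Lemma 6.** *If $\Theta$ has a doubly periodic tiling, then for some $m$ the secret $\varphi_\Theta$ has a store with $m$ nodes and $16^m$ values.*

*Proof.* Tile a torus $\mathbb Z_d^2$ with $d$ even, and let $m=d^2$. Label node $(x,y)$ by its tile and $x\bmod2$. Give it edges to $(x+1,y)$ and $(x,y+1)$, which are an east and a north step.

Given four sets of nodes $X_1,\dots,X_4$, place mode $\mathsf e$ on $X_1$, mode $\mathsf n$ on $X_2$, and mode $0$ on $X_3$. Place mode $1$ on $X_4+(1,0)$ and mode $-1$ on $X_4+(0,1)$. Let $Y(v)$ be the intersection of the residuals of the states $(j,\lambda(v))$, over the modes $j$ placed at $v$.

The one-letter word $j$ is missing from $Y(v)$ exactly when mode $j$ is placed at $v$. So the $16^m$ choices give distinct values. One step acts by
$$(X_1,X_2,X_3,X_4)\mapsto\bigl(X_1+(1,0),\;X_2+(0,1),\;X_4+(1,1),\;X_3\bigr),$$
which gives (S1) with $p=2d$. The words $\#\,j\,\lambda(v)$ give (S2), and $u=\#\#\#$ gives (S3). ∎

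**Lemma 7.** *For each $\Theta$ there are constants $C$ and $\beta\le16$ such that every arena has $\mathcal O(\beta^n(n|A|)^C)$ reachable reduced beliefs for $\varphi_\Theta$. If $\Theta$ does not tile the plane, one can take $\beta<16$.*

*Proof.* A *token* is a pair of an arena state and a nonaccepting DFA state. The reduced belief is determined by the tokens reached by observation-equivalent plays, so we count these token sets.

Fix $t\ge4$ and observations $o_1,\dots,o_t$. They induce a map $\Phi$ on token sets that preserves unions. We will show that $\Phi$ takes at most $\beta^n$ values on reachable token sets. This suffices, because at most $n|A|$ observations occur. There are then at most $(n|A|)^t$ choices for the last $t$ observations, and at most $t(n|A|)^t$ shorter histories.

*Four bottlenecks.* Let $U$ be the set of arena states labeled in $\Gamma$, and let $n'=|U|$. Let $E_i,N_i\subseteq U\times U$ consist of the edges emitting $o_i$ whose labels form an east or a north step, respectively. Composing from left to right, put
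$$M_i=E_iN_{i+1}\cup N_iE_{i+1}.$$
For a relation $M$ on $U$, let $\|M\|\le2^{n'}$ be the number of distinct images $XM$ with $X\subseteq U$.

Split a reachable token set into five parts, and count the possible images of each under $\Phi$. Tokens in state $\mathit{end}$ vanish in one step, so those created before the last step have no effect.

1. States outside $U$ carry at most two tokens each. This part has at most $4^{n-n'}$ images.
2. Tokens of mode $\mathsf e$ on $X$ move in $i$ steps to $XE_1\cdots E_i$. This part has at most $\|E_i\|$ images for every $i<t$.
3. Likewise, the part of mode $\mathsf n$ has at most $\|N_i\|$ images for every $i<t$.
4. Tokens of mode $0$ move by $M_1,M_3,\dots$. This part has at most $\|M_i\|$ images for every odd $i\le t-2$.
5. Tokens of modes $\pm1$ pass to mode $0$ in one step, and then move by $M_2,M_4,\dots$. This part has at most $\|M_i\|$ images for every even $i\le t-2$.

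The product is at most $4^{n-n'}16^{n'}\le16^n$, which proves the first claim.

*Wide bottlenecks give a tiling.* Suppose $\Theta$ does not tile the plane. By compactness, we can choose $t\ge4$ so that it does not tile the triangle $\{(x,y)\mid x,y\ge0,\ x+y<t\}$. Put $\varepsilon=1/(6t\,2^t)$. Assume $n'>0$, since otherwise $\Phi$ takes at most $4^n$ values.

Regard each relation in items 2–5 as a bipartite graph on two copies of $U$. We claim that one of them has no induced matching with at least $(1-\varepsilon)n'$ edges.

Suppose instead that each has one, and view these matchings as partial injections of $U$. Call a state *good* if it lies in all their domains and ranges. There are fewer than $3t$ matchings, so at most $6t\varepsilon n'$ states are not good.

For a word $w\in\{E,N\}^*$ of length less than $t$, define a partial injection $f_w$. At step $i$ it follows the matching of $E_i$ or $N_i$, according to the $i$th letter of $w$. There are fewer than $2^t$ such words. By injectivity, fewer than $n'$ states are sent by some $f_w$ to a state that is not good. Choose $v$ outside this exceptional set. By induction on $|w|$, every $f_w(v)$ is defined and good.

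Let $|w|=i-1\le t-3$. Both $f_{wEN}(v)$ and $f_{wNE}(v)$ are $M_i$-successors of $f_w(v)$. All three states are good, and the matching of $M_i$ is induced. Hence
$$f_{wEN}(v)=f_{wNE}(v).$$
It follows that $f_w(v)$ depends only on the numbers $x,y$ of letters $E,N$ in $w$. Place the tile of that state at $(x,y)$. Horizontal and vertical neighbors form east and north steps, so this tiles the triangle. The contradiction proves the claim.

*Counting.* Let $M$ be a relation given by the claim. Each image $Y=XM$ determines a distinct maximal independent set of its bipartite graph. That set consists of $U\setminus Y$ on the right and, on the left, all vertices whose successors lie in $Y$. By Fact 2, $\|M\|\le2^{(1-\eta)n'}$, where $\eta$ depends only on $\Theta$. Therefore $\Phi$ takes at most
$$4^{n-n'}\,2^{(4-\eta)n'}\le(2^{4-\eta})^n$$
values. ∎

**Theorem 2.** *For each of time, memory and duration, it is undecidable whether the base of a secret given by a DFA is at least 16. This holds even for secrets definable in LTL$_f$.*

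*Proof.* The DFA of $\varphi_\Theta$ is computable from $\Theta$. If $\Theta$ has a doubly periodic tiling, all three bases equal 16 by Lemmas 1, 5, 6 and 7. If it has no tiling, they are all below 16 by Lemmas 1 and 7. A decision procedure would contradict Fact 1. ∎

## IV. Examples

In the following tasks, sites are atomic propositions and the empty label is neutral. Theorem 1 applies, and $\kappa$ counts all intersections of residuals.

| Task | DFA states | Base of the bound in [1] | Optimal base |
|---|---|---|---|
| $\lozenge(h_1\vee h_2)$ | $2$ | $4$ | $2$ |
| $\lozenge(G_0\wedge\lozenge(G_1\vee G_2))$ | $3$ | $8$ | $3$ |
| Visit $k$ sites in order | $k+1$ | $2^{k+1}$ | $k+1$ |
| Visit all $k$ sites | $2^k$ | $2^{2^k}$ | $2^k$ |
| Visit at least two of $k\ge2$ sites | $k+2$ | $2^{k+2}$ | $2^k$ |

**Example 1 (Ordered tasks).** The first two rows are the tasks used in [1]. In the first three rows the residuals form a chain, so intersections add nothing and $\kappa=|Q|$.

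**Example 2 (Unordered tasks).** When all sites must be visited, a residual is specified by the sites that remain. Intersecting residuals takes the union of these sets, so $\kappa=2^k$.

When two sites suffice, let $R_i$ be the residual after visiting only site $i$. A single visit to $i$ belongs to every $R_j$ except $R_i$, so their $2^k$ intersections are distinct. The initial residual is $\bigcap_iR_i$, and again $\kappa=2^k$. The two tasks thus have the same base, although their automata differ exponentially in size.

## V. Conclusion and Future Work

For nontrivial secrets that are stutter-invariant or have a neutral letter, one computable integer gives the worst-case growth of time, memory and duration in the game of [1]. For general secrets, even comparing the base with 16 is undecidable.

We do not know whether the three bases coincide for every secret, or whether they can be approximated effectively. It also remains to determine the bases for a fixed number of actions and for randomized algorithms.
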